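# A Short Convergence Proof for Hessian/Jacobian-Free Nonconvex-PL Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning tasks are bilevel problems whose lower level is not convex. For lower levels satisfying the Polyak-Łojasiewicz (PL) condition, Huang (2024) proposed the single-loop Hessian/Jacobian-free method HJFBiO and stated an explicit $O(1/T)$ bound for it. We give a short, self-contained proof of this bound. The square root of the lower-level gap behaves like a distance, so the analysis reduces to two scalar linear recursions and one descent inequality, with no potential function. The printed theorem needs a correction: we construct an example that meets all its hypotheses and on which the method never approaches stationarity. We prove the printed inequality, with the same assumptions on the problem and the same constants, after adding one upper bound on the outer step size. That bound does not depend on $T$, so the $O(1/T)$ rate and the $O(\epsilon^{-1})$ gradient complexity hold on the whole problem class. The proof also shows that the spectral projection of the Hessian can be omitted.

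## 1. Introduction

Bilevel optimization models tasks in which one training problem is nested in another, such as hyper-parameter learning and meta learning (Franceschi et al., 2018). We study the problem

$$
\min_{x\in\mathbb R^d}\ \Phi(x)=F(x)+\phi(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)\in\arg\min_{y\in\mathbb R^p}g(x,y). \tag{1}
$$

Here $\phi$ is proper, closed and convex. Both $f$ and $g$ may be nonconvex, and $g(x,\cdot)$ satisfies the PL condition.

**Table 1.** Closely related analyses of single-loop methods. SC means strongly convex, and PL includes Assumption 2.2. F.D. indicates that finite differences are covered. The last column gives the outer step size when all problem constants except $\mu$ are of order one.

| Analysis | $g(x,\cdot)$ | Nonsmooth $\phi$ | F.D. | Main device | Outer step |
|---|---|---|---|---|---|
| Huang (2024) | PL | yes | yes | three-part potential | see Section 5 |
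| Zhou et al. (2026) | SC | no | no | unrolled norm recursions | $\mu^5$ |
| Ying et al. (2026) | SC | no | yes | four-part potential | $\mu^4$ |
| This paper | PL | yes | yes | triangle inequality in $\ell_2$ | $\mu^4$ |

When the lower level is strongly convex, $\nabla F$ is obtained by solving a linear system (Ghadimi & Wang, 2018). Single-loop methods update $x$, $y$ and an approximate solution $v$ of this system together (Dagréou et al., 2022), and finite differences remove the second derivatives (Yang et al., 2023). The usual analysis of these methods uses the fact that a gradient step contracts $\|y-y^*(x)\|$.

Under the PL condition this contraction can fail, and one works with the gap in function value instead (Liu et al., 2022; Huang, 2023; Xiao et al., 2023). Huang (2024, Theorem 4.4) analyzes HJFBiO in this way. That proof forms a potential from the objective, the gap and a squared linear-system error, and then balances the cross terms. Two of its steps are incorrect (see Appendix B). This raises a question:

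> **Does the convergence bound for HJFBiO have a short and complete proof?**

It does, once the step-size condition is corrected. Our contributions are as follows.

1. We show that the square root of the gap contracts under a gradient step and is Lipschitz in $x$. This gives a short proof of an $O(1/T)$ bound (Theorem 4.3), with or without the spectral projection. No lemma from the bilevel literature is assumed.
2. We deduce Huang's inequality with its original constants, under one additional step-size condition (Theorem 4.4).
3. We prove that the printed theorem is false without an additional condition. Ours compares the outer step with both inner steps, and neither comparison can be dropped (Proposition 5.1).

Recursions on unsquared errors have been used before, notably by Suonperä & Valkonen (2024), Dizon & Valkonen (2024) and Zhou et al. (2026). Appendix B explains what we take from earlier work and which steps our proof removes.

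### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a scalar sequence $u$, let $\|u\|_T=(\sum_{t=1}^Tu_t^2)^{1/2}$. The matrix $\nabla^2_{xy}g\in\mathbb R^{d\times p}$ is the Jacobian of $\nabla_xg$ in $y$. The map $\mathcal P_r$ projects onto the centered ball of radius $r$. The map $\mathcal S=\mathcal S_{[\mu,L_g]}$ clips the eigenvalues of a symmetric matrix to $[\mu,L_g]$. The proximal step is

$$
\mathbb P^\gamma_\phi(x,w)=\arg\min_{x'}\Big\{\langle w,x'\rangle+\frac1{2\gamma}\|x'-x\|^2+\phi(x')\Big\}.
$$

## 2. Preliminaries

This section lists the assumptions of Huang (2024) and three elementary lemmas. The proofs are in Appendix A.

### 2.1 Assumptions

**Assumption 2.1.** Let $G(x)=\min_yg(x,y)$. There is $\mu>0$ such that $\|\nabla_yg(x,y)\|^2\ge2\mu\,(g(x,y)-G(x))$ for all $x,y$.

**Assumption 2.2.** At every minimizer of $g(x,\cdot)$, the eigenvalues of $\nabla^2_{yy}g$ lie in $[\mu,L_g]$.

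**Assumption 2.3.** The bounds $\|\nabla_yf\|\le C_{fy}$ and $\|\nabla^2_{xy}g\|\le C_{gxy}$ hold everywhere. The maps $\nabla_xf,\nabla_yf$ are $L_f$-Lipschitz, and $\nabla_xg,\nabla_yg$ are $L_g$-Lipschitz.

**Assumption 2.4.** The maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz with constants $L_{gxy}$ and $L_{gyy}$.

**Assumption 2.5.** $\Phi^*=\inf_x\Phi(x)>-\infty$.

These assumptions are in force throughout. Lipschitz continuity is needed only in $x$ and in $y$ separately. We abbreviate

$$
\begin{gathered}
C=C_{gxy},\qquad \kappa=\frac C\mu,\qquad r=\frac{C_{fy}}\mu,\qquad a=L_f+rL_{gxy},\qquad b=\frac{L_f+rL_{gyy}}\mu,\\
\ell=a+2Cb,\qquad L_F=(1+\kappa)(a+Cb).
\end{gathered} \tag{2}
$$

The constants $\kappa$ and $L_F$ are the same as Huang's.

### 2.2 Useful Lemmas

We measure the lower-level error by

$$
\rho(x,y)=\sqrt{\tfrac2\mu\big(g(x,y)-G(x)\big)}.
$$

**Lemma 2.6.** The minimizer $y^*(x)$ is unique, and $\|y-y^*(x)\|\le\rho(x,y)$.

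We may therefore define

$$
H(x)=\nabla^2_{yy}g(x,y^*(x)),\qquad J(x)=\nabla^2_{xy}g(x,y^*(x)),\qquad z(x)=H(x)^{-1}\nabla_yf(x,y^*(x)).
$$

Note that $\|z(x)\|\le r$.

**Lemma 2.7.**

(a) We have $\nabla F(x)=\nabla_xf(x,y^*(x))-J(x)z(x)$. The maps $y^*$, $z$ and $\nabla F$ are Lipschitz with constants $\kappa$, $(1+\kappa)b$ and $L_F$.

(b) For each $y$, the function $\rho(\cdot,y)$ is $\kappa$-Lipschitz.

**Lemma 2.8.** Let $0<\theta\le1$. If nonnegative sequences satisfy $u_{t+1}\le(1-\theta)u_t+c_t$, then

$$
\|u\|_T\le\frac{u_1}{\sqrt\theta}+\frac{\|c\|_T}{\theta}.
$$

## 3. The Hessian/Jacobian-Free Bilevel Optimization Method

We now recall HJFBiO. It uses central differences with a parameter $\delta>0$ (Huang's $\delta_\epsilon$):

$$
\begin{aligned}
\frac{\nabla_yg(x_t,y_t+\delta v_t)-\nabla_yg(x_t,y_t-\delta v_t)}{2\delta}&=\bar H_tv_t,\\
\frac{\nabla_xg(x_t,y_t+\delta v_t)-\nabla_xg(x_t,y_t-\delta v_t)}{2\delta}&=\bar J_tv_t.
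\end{aligned} \tag{3}
$$

Here $\bar H_t$ and $\bar J_t$ are the averages of $\nabla^2_{yy}g$ and $\nabla^2_{xy}g$ over the points $(x_t,y_t+k\delta v_t)$, $k\in[-1,1]$.

**Algorithm 1** (HJFBiO; Huang, 2024). Choose step sizes $\gamma,\lambda,\tau>0$ and initial points $x_1\in\operatorname{dom}\phi$, $y_1$ and $v_1$ with $\|v_1\|\le r$. For $t=1,\dots,T$, set

$$
\begin{aligned}
y_{t+1}&=y_t-\lambda\nabla_yg(x_t,y_t),\\
x_{t+1}&=\mathbb P^\gamma_\phi(x_t,w_t), & w_t&=\nabla_xf(x_t,y_t)-\bar J_tv_t,\\
v_{t+1}&=\mathcal P_r(v_t-\tau h_t), & h_t&=A_tv_t-\nabla_yf(x_t,y_t).
\end{aligned}
$$

We allow two choices of $A_t$, and every result below holds for both.

- $A_t=\mathcal S[\bar H_t]$. This is how Huang defines and analyzes the operator $\mathcal M_{r_h}$.
- $A_t=\bar H_t$. By (3), this version needs only gradients. It equals the projection of the difference quotient onto the ball of radius $r_h=rL_g$, since that projection is inactive.

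The radius $r_v=r$ and the bound $\|v_1\|\le r$ are those used in Huang's proof. A smaller radius does not work in general (see Appendix A.3).

We need one estimate for clipping. For every symmetric $A$ and every $x$,

$$
\|\mathcal S[A]-H(x)\|\le2\|A-H(x)\|. \tag{4}
$$

Indeed, Rayleigh quotients show that each eigenvalue of $A$ is within $\|A-H(x)\|$ of $[\mu,L_g]$. Hence $\|\mathcal S[A]-A\|\le\|A-H(x)\|$, and (4) follows.

## 4. Convergence Analysis

As in Huang (2024), stationarity is measured by the norm of the exact gradient mapping,

$$
\mathcal G_t=\frac1\gamma\big\|x_t-\mathbb P^\gamma_\phi(x_t,\nabla F(x_t))\big\|.
$$

It equals $\|\nabla F(x_t)\|$ when $\phi=0$. We also write $\Delta_1=g(x_1,y_1)-G(x_1)$ and

$$
\rho_t=\rho(x_t,y_t),\qquad e_t=\|v_t-z(x_t)\|,\qquad \xi_t=\|w_t-\nabla F(x_t)\|,\qquad s_t=\frac{\|x_{t+1}-x_t\|}\gamma.
$$

### 4.1 Convergence Properties on Unimodal $g(x,y)$

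The first lemma bounds the errors in terms of the movement $s_t$. The second provides a decrease of order $s_t^2$ that absorbs this contribution.

**Lemma 4.1.** If $\lambda,\tau\le1/L_g$, then

$$
\rho_{t+1}\le(1-\tfrac{\mu\lambda}2)\rho_t+\kappa\gamma s_t, \tag{5}
$$

$$
e_{t+1}\le(1-\mu\tau)e_t+2\mu\tau b\rho_t+(1+\kappa)b\gamma s_t+\tau L_{gyy}r^2\delta, \tag{6}
$$

$$
\xi_t\le a\rho_t+Ce_t+\tfrac12L_{gxy}r^2\delta. \tag{7}
$$

**Lemma 4.2.** If $\gamma\le1/(2L_F)$, then

$$
\Phi(x_{t+1})\le\Phi(x_t)-\frac\gamma2\Big(\mathcal G_t^2+\frac12s_t^2-\xi_t^2\Big). \tag{8}
$$

Together they give the following bound.

**Theorem 4.3.** Suppose that

$$
\lambda,\tau\le\frac1{L_g},\qquad \gamma\le\frac1{2L_F},\qquad q:=\gamma\Big(\frac{2\kappa\ell}{\mu\lambda}+\frac{\kappa(1+\kappa)b}\tau\Big)\le\frac12. \tag{9}
$$

Then, for all $T\ge1$ and $\delta>0$,

$$
\frac1T\sum_{t=1}^T\mathcal G_t^2\le\frac1T\Big(\frac{2(\Phi(x_1)-\Phi^*)}\gamma+\frac{32\ell^2\Delta_1}{\mu^2\lambda}+\frac{8C^2e_1^2}{\mu\tau}\Big)+\big(2L_{gxy}^2+8\kappa^2L_{gyy}^2\big)r^4\delta^2. \tag{10}
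$$

We next recover the printed form of the result. Huang's step-size conditions are

$$
\begin{gathered}
\gamma\le\min\Big(\frac1{2L_F},\frac{\lambda\mu}{16L_G},\frac\mu{16L_g^2},\frac3{160\breve L^2},\frac{\mu\tau}{30C^2},\frac{\mu^2\lambda}{30(L_f^2+r^2L_{gxy}^2)}\Big),\\
\lambda\le\min\Big(\frac1{2L_g},\frac3{80\breve L^2}\Big),\qquad \tau\le\frac1{6L_g},
\end{gathered} \tag{11}
$$

where

$$
\breve L^2=\frac{L_f^2}{\mu^2}+\frac{L_{gyy}^2C_{fx}^2}{\mu^4},\qquad L_G=(1+\kappa)\Big(L_g(1+\kappa)+C_{gy}\frac{\kappa L_{gyy}+L_{gxy}}\mu\Big).
$$

The constants $C_{fx}$ and $C_{gy}$ are not defined in that paper. Our results hold for any nonnegative values of them.

**Theorem 4.4** (Huang's Theorem 4.4, corrected). Suppose that (11) holds and that

$$
128\,\kappa b\,(1+\kappa+\kappa b)\,\gamma\le\min(\lambda,\tau). \tag{12}
$$

Let $v_1^*=\big(\mathcal S[\nabla^2_{yy}g(x_1,y_1)]\big)^{-1}\nabla_yf(x_1,y_1)$. Then, for all $T\ge1$ and $\delta>0$,

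$$
\frac1T\sum_{t=1}^T\mathcal G_t^2\le\frac{8\big(\Phi(x_1)+\Delta_1+\|v_1-v_1^*\|^2-\Phi^*\big)}{T\gamma}+20L_{gxy}^2\delta^2r^4+\frac{100\tau L_{gyy}^2r^4\delta^2}{3\gamma\mu}. \tag{13}
$$

**Remark 4.5.** The step sizes in both theorems can be chosen from the problem constants alone. Taking $\delta=O(T^{-1/2})$ gives $\min_{t\le T}\mathcal G_t^2=O(1/T)$. With $A_t=\bar H_t$, an iteration uses seven partial gradients, so $O(\epsilon^{-1})$ gradients suffice to reach $\mathcal G_t^2\le\epsilon$. If all constants other than $\mu$ are of order one, then $\kappa=O(\mu^{-1})$ and $b,\ell=O(\mu^{-2})$. Condition (9) then allows $\gamma$ of order $\mu^4$, the order obtained by Ying et al. (2026) under strong convexity.

### 4.2 Convergence Properties under the Local PL Condition

Huang's Theorem 4.10 is a local variant. It assumes that gradient descent on $g(x,\cdot)$, with step $\lambda$, converges from every starting point to a limit whose Hessian has spectrum in $[\mu,L_g]$. It also assumes the $\mu$-PL inequality relative to the value at that limit.

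This case is already covered. At each such limit, the Jacobian of the descent map has norm at most $1-\mu\lambda$, so its basin of attraction is open. The basins partition the connected space $\mathbb R^p$, so there is only one. Since descent does not increase $g$, the common limit is the global minimizer. Thus Assumptions 2.1 and 2.2 hold, and both theorems apply.

## 5. Counterexamples

The next result shows that condition (12) cannot be omitted.

**Proposition 5.1.** For each statement below, there is an instance with $d=p=2$, $\phi=0$ and quadratic $g$ that satisfies Assumptions 2.1–2.5 and all of (11).

(a) Condition (12) holds with $\lambda$ on its right side, yet $\|\nabla F(x_t)\|\ge1$ for every $t$.

(b) Condition (12) holds with $\tau=1/(6L_g)$ on its right side, yet (13) fails for all large $T$.

Since $g$ is quadratic, $L_{gxy}=L_{gyy}=0$. The right side of (13) then tends to zero, so (13) also fails in case (a). The examples do not depend on $\delta$, $C_{fx}$, $C_{gy}$ or the choice of $A_t$. We do not claim that the factor multiplying $\gamma$ in (12) is the smallest possible.

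## 6. Conclusions

We proved the convergence bound for HJFBiO from two linear recursions and one descent inequality. The proof measures the lower-level error by the square root of the gap and compares every matrix with its value at the lower-level minimizer. The printed step-size conditions are insufficient. After one correction, the printed inequality and the $O(\epsilon^{-1})$ complexity hold under the original assumptions.

## Appendix A. Detailed Convergence Analysis

### A.1 Proofs of the Useful Lemmas

**Proof of Lemma 2.6.** Fix $x$ and follow the flow $\dot y=-\nabla_yg(x,y)$ from $y_0$. It exists for all time because $\nabla_yg$ is Lipschitz. Assumption 2.1 says that $\|\dot y\|\ge\mu\rho$. So, while $\rho>0$,

$$
\dot\rho=-\frac{\|\dot y\|^2}{\mu\rho}\le-\|\dot y\|\le-\mu\rho.
$$

The path after time $k$ therefore has length at most $e^{-\mu k}\rho(x,y_0)$. It converges to a minimizer $\pi(y_0)$ with $\|y_0-\pi(y_0)\|\le\rho(x,y_0)$.

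The convergence is locally uniform in $y_0$, so $\pi$ is continuous. Its image is the set of minimizers, which is thus connected. By Assumption 2.2 the minimizers are isolated, so there is exactly one. ∎

**Proof of Lemma 2.7.** (a) By Assumption 2.1, $y^*(x)$ is the only solution of $\nabla_yg(x,y)=0$. The implicit function theorem shows that $y^*$ is $C^1$, with Jacobian $-H^{-1}J^\top$ of norm at most $\kappa$. The chain rule gives the formula for $\nabla F$.

For any vector $u$ and any matrix $A$ with $\|A^{-1}\|\le1/\mu$,

$$
\mu\|A^{-1}u-z(x)\|\le\|u-Az(x)\|\le\|u-\nabla_yf(x,y^*(x))\|+r\|A-H(x)\|. \tag{14}
$$

Taking $A=H(x')$ and $u=\nabla_yf(x',y^*(x'))$ gives $\|z(x')-z(x)\|\le(1+\kappa)b\|x'-x\|$. Since $\|z\|\le r$ and $\|J\|\le C$, the map $\nabla F$ is Lipschitz with constant $(1+\kappa)(L_f+rL_{gxy}+Cb)=L_F$.

(b) The chain rule gives $\nabla G(x)=\nabla_xg(x,y^*(x))$. By Lemma 2.6,

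$$
\|\nabla_x(\rho^2)\|=\frac2\mu\|\nabla_xg(x,y)-\nabla_xg(x,y^*(x))\|\le2\kappa\rho.
$$

Hence $\sqrt{\rho^2+\eta}$ is $\kappa$-Lipschitz in $x$ for every $\eta>0$. Let $\eta\to0$. ∎

**Proof of Lemma 2.8.** Convexity of the square gives $u_{t+1}^2\le(1-\theta)u_t^2+c_t^2/\theta$. Summing yields $\theta\|u\|_T^2\le u_1^2+\|c\|_T^2/\theta$. Divide by $\theta$ and take square roots. ∎

### A.2 Convergence Analysis of the HJFBiO Algorithm

**Proof of Lemma 4.1.** The step in $y$ lowers $g(x_t,\cdot)$ by at least $\frac\lambda2\|\nabla_yg(x_t,y_t)\|^2$. By Assumption 2.1,

$$
\rho(x_t,y_{t+1})\le\sqrt{1-\mu\lambda}\,\rho_t\le(1-\tfrac{\mu\lambda}2)\rho_t.
$$

Lemma 2.7(b) now gives (5).

Write $y^*,H,J,z$ for the values at $x_t$. The points $y_t+k\delta v_t$ have average distance at most $\rho_t+\delta r/2$ from $y^*$. Assumption 2.4 and (4) therefore give

$$
\|\bar J_t-J\|\le L_{gxy}(\rho_t+\delta r/2),\qquad \|A_t-H\|\le L_{gyy}(2\rho_t+\delta r).
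$$

We have the two identities

$$
\begin{aligned}
w_t-\nabla F(x_t)&=-J(v_t-z)-(\bar J_t-J)v_t+\nabla_xf(x_t,y_t)-\nabla_xf(x_t,y^*),\\
v_t-\tau h_t-z&=(I-\tau H)(v_t-z)-\tau(A_t-H)v_t+\tau\big(\nabla_yf(x_t,y_t)-\nabla_yf(x_t,y^*)\big).
\end{aligned}
$$

Taking norms in the first, with $\|v_t\|\le r$, proves (7). In the second, $\|I-\tau H\|\le1-\mu\tau$. Since $\mathcal P_r$ is nonexpansive and fixes $z$,

$$
\|v_{t+1}-z\|\le(1-\mu\tau)e_t+\tau(L_f+2rL_{gyy})\rho_t+\tau L_{gyy}r^2\delta.
$$

Now (6) follows from $L_f+2rL_{gyy}\le2\mu b$ and $\|z(x_{t+1})-z\|\le(1+\kappa)b\gamma s_t$. ∎

**Proof of Lemma 4.2.** Let $\bar x$ minimize the $\frac1\gamma$-strongly convex function

$$
m(x)=F(x_t)+\langle\nabla F(x_t),x-x_t\rangle+\frac1{2\gamma}\|x-x_t\|^2+\phi(x).
$$

Then $\|x_t-\bar x\|=\gamma\mathcal G_t$, so $m(\bar x)\le\Phi(x_t)-\frac\gamma2\mathcal G_t^2$. The point $x_{t+1}$ minimizes $m+\langle w_t-\nabla F(x_t),\cdot\rangle$, so

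$$
m(x_{t+1})\le m(\bar x)+\xi_t\|\bar x-x_{t+1}\|-\frac1{2\gamma}\|\bar x-x_{t+1}\|^2\le m(\bar x)+\frac\gamma2\xi_t^2.
$$

Finally, smoothness of $F$ and $L_F\le1/(2\gamma)$ give $\Phi(x_{t+1})\le m(x_{t+1})-\frac\gamma4s_t^2$. These three inequalities prove (8). ∎

**Proof of Theorem 4.3.** Apply Lemma 2.8 to (5) and (6), and use the triangle inequality for $\|\cdot\|_T$:

$$
\begin{aligned}
\|\rho\|_T&\le\frac2\mu\sqrt{\frac{\Delta_1}\lambda}+\frac{2\kappa\gamma}{\mu\lambda}\|s\|_T,\\
\|e\|_T&\le\frac{e_1}{\sqrt{\mu\tau}}+2b\|\rho\|_T+\frac{(1+\kappa)b\gamma}{\mu\tau}\|s\|_T+\frac{\sqrt T\,L_{gyy}r^2\delta}\mu.
\end{aligned}
$$

Combining these with (7) gives

$$
\|\xi\|_T\le q\|s\|_T+B,\qquad B=\frac{2\ell}\mu\sqrt{\frac{\Delta_1}\lambda}+\frac{Ce_1}{\sqrt{\mu\tau}}+\frac{\sqrt T}2L_{gxy}r^2\delta+\sqrt T\,\kappa L_{gyy}r^2\delta.
$$

Since $q\le\frac12$, we have $\|\xi\|_T^2\le\frac12\|s\|_T^2+2B^2$. The terms in $s$ therefore cancel when we sum (8), leaving

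$$
\sum_{t=1}^T\mathcal G_t^2\le\frac{2(\Phi(x_1)-\Phi^*)}\gamma+2B^2.
$$

Bounding $B^2$ by four times the sum of the squares of its four terms gives (10). ∎

**Proof of Theorem 4.4.** Only a comparison of constants remains. We have $a^2\le2(L_f^2+r^2L_{gxy}^2)$ and $L_G\ge\mu\kappa^2$. So (11) implies

$$
\frac{\gamma a^2}{\mu^2\lambda}\le\frac1{15},\qquad \frac{\gamma\kappa^2}\lambda\le\frac1{16},\qquad \frac{\gamma C^2}{\mu\tau}\le\frac1{30}.
$$

By $2\kappa a/\mu\le a^2/\mu^2+\kappa^2$ and (12),

$$
q=\frac{2\kappa a\gamma}{\mu\lambda}+\frac{4\kappa^2b\gamma}\lambda+\frac{\kappa(1+\kappa)b\gamma}\tau\le\frac1{15}+\frac1{16}+\frac5{128}<\frac12.
$$

Thus (10) holds. By (14) and (4), $\|v_1^*-z(x_1)\|\le2b\rho_1$, and so $e_1^2\le2\|v_1-v_1^*\|^2+16b^2\Delta_1/\mu$. Using also $\ell^2\le2a^2+8C^2b^2$, we obtain

$$
\begin{aligned}
\gamma\Big(\frac{32\ell^2\Delta_1}{\mu^2\lambda}+\frac{8C^2e_1^2}{\mu\tau}\Big)
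&\le\gamma\Big(\frac{64a^2}{\mu^2\lambda}+\frac{256\kappa^2b^2}\lambda+\frac{128\kappa^2b^2}\tau\Big)\Delta_1+\frac{16\gamma C^2}{\mu\tau}\|v_1-v_1^*\|^2\\
&\le\Big(\frac{64}{15}+2+1\Big)\Delta_1+\frac8{15}\|v_1-v_1^*\|^2.
\end{aligned}
$$

Both coefficients are below $8$. Finally, $8\kappa^2\le\frac{8\tau}{30\gamma\mu}\le\frac{100\tau}{3\gamma\mu}$. Hence (10) implies (13). ∎

### A.3 Proof of Proposition 5.1

The convergence proof does not use this subsection.

Identify $\mathbb R^2$ with $\mathbb C$, with $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Take $\phi=0$ and the jointly nonconvex function

$$
g(x,y)=\tfrac12|y|^2-\kappa\langle x,y\rangle.
$$

Then $y^*(x)=\kappa x$. We may take $\mu=1$, $C=\kappa$, $L_g=1+\kappa$ and $L_{gxy}=L_{gyy}=0$. It follows that $L_G=(1+\kappa)^3$, $\breve L=b=L_f$ and $r=C_{fy}$. Algorithm 1 becomes

$$
\begin{aligned}
x_{t+1}&=x_t-\gamma\big(\nabla_xf(x_t,y_t)+\kappa v_t\big),\\
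y_{t+1}&=(1-\lambda)y_t+\lambda\kappa x_t,\\
v_{t+1}&=\mathcal P_r\big((1-\tau)v_t+\tau\nabla_yf(x_t,y_t)\big).
\end{aligned} \tag{15}
$$

**(a) A circular orbit.** Let $\kappa=1$ and fix $N\ge30$. Fix a smooth, compactly supported function $\chi$ that equals $1$ where $|x|,|y|\le2$. For real $\alpha,\beta\in[-3N,3N]$, put

$$
f(x,y)=\chi(x,y)\Big(\frac\alpha2|x|^2+\beta\langle ix,y\rangle\Big).
$$

All these functions satisfy the assumptions with $L_f=C_{fy}=cN$, where $c\ge3$ depends only on $\chi$. Fix $\lambda$ as in (11) and set $\tau=N\gamma$. For all small $\gamma$, condition (11) holds, and so does (12) with $\lambda$ on the right.

Let $\sigma=e^{i\tau}-1$ and consider

$$
x_t=e^{i\tau t},\qquad y_t=\frac\lambda{\sigma+\lambda}\,x_t,\qquad v_t=\frac{i\beta\tau}{\sigma+\tau}\,x_t.
$$

Since $|\sigma+\lambda|\ge\lambda$ and $|\sigma+\tau|\ge\tau$, we have $|y_t|\le1$ and $|v_t|\le r$. At these points $\nabla_xf=\alpha x-i\beta y$ and $\nabla_yf=i\beta x$. The last two equations of (15) therefore hold. The first holds exactly when

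$$
\alpha-i\beta\Big(\frac\lambda{\sigma+\lambda}-\frac\tau{\sigma+\tau}\Big)=-\frac\sigma\gamma.
$$

This is a real $2\times2$ linear system in $(\alpha,\beta)$. As $\gamma\to0$, it tends to $\alpha+\frac{1-i}2\beta=-iN$, which is nonsingular with solution $(-N,2N)$. For small $\gamma$ it thus has a solution in $[-3N,3N]^2$ with $|\alpha|\ge1$, and the displayed sequence is an exact orbit.

For $|x|\le2$ we have $F(x)=f(x,x)=\frac\alpha2|x|^2$. Hence $\|\nabla F(x_t)\|=|\alpha|\ge1$ for every $t$.

In this example $\gamma=c\tau/b$, and $b$ can be arbitrarily large. So for $\kappa=1$, the restriction $\gamma=O(\tau/b)$ in (9) has the right order.

**(b) A slow spiral.** Let $\kappa=10^6$ and $K=\kappa^{3/2}$. Put $f(x,y)=K|y|^2/2$ for $|y|\le1$, and $f(x,y)=K(|y|-\frac12)$ otherwise. Then $L_f=C_{fy}=K$ and $\Phi^*=0$.

Set $\tau=1/(6L_g)$ and $\gamma=\lambda/(30\kappa^3)$. The two bounds on $\gamma/\lambda$ in (11) hold because $30\kappa^3=30L_f^2\ge16L_G$. For all small $\lambda$, the rest of (11) holds, and so does (12) with $\tau$ on the right.

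Let $M=\gamma\kappa^2K/\lambda=100/3$. As $\lambda\to0$, the equation

$$
\omega(1+\omega)(1+\lambda\omega/\tau)+M=0
$$

has a root $\omega$ that tends to $-\frac12+i\sqrt{M-1/4}$, a simple root of the limiting equation. Put $\zeta=1+\lambda\omega$ and

$$
x_t=\frac{\zeta^{t-1}}\kappa,\qquad y_t=\frac{\zeta^{t-1}}{1+\omega},\qquad v_t=\frac{Ky_t}{1+\lambda\omega/\tau}.
$$

We have $(1-|\zeta|^2)/\lambda\to1$ and $|1+\omega|\to\sqrt M$. Thus, for small $\lambda$, we have $|\zeta|<1$, $|y_t|<1$ and $|v_t|<r$. Substitution shows that this sequence solves (15). Along it,

$$
\gamma\sum_{t=1}^\infty\|\nabla F(x_t)\|^2=\frac{\gamma\kappa^2K^2}{1-|\zeta|^2}\longrightarrow MK\qquad(\lambda\to0).
$$

If (13) held for arbitrarily large $T$, this quantity would be at most $8(K/2+\Delta_1+|v_1-v_1^*|^2)$. Here $\Delta_1=\frac12|y_1-1|^2\le2$ and $v_1-v_1^*=v_1-Ky_1\to0$. Since $4K+16<MK$, inequality (13) fails for small $\lambda$ and all large $T$. ∎

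**The projection radius.** Huang's description of the method permits $r_v<C_{fy}/\mu$, although the proof there takes equality. A smaller radius cannot be allowed. On $\mathbb R\times\mathbb R$, take $g=y^2/2-xy$ and $f=\sin y-r_v\sin x$, with $r_v<1=C_{fy}/\mu$. Then $(x,y,v)=(0,0,r_v)$ is a fixed point for all step sizes, while $F'(0)=1-r_v\ne0$.

## Appendix B. Related Works

**The original proof.** The algorithm and inequality (13) are due to Huang (2024). We know of no other proof for this method in the PL setting. Two steps of the original argument are incorrect.

1. The proof of its Lemma 4.1 uses $1+\frac4{\mu\tau}\le\frac53$. Since $\mu\tau\le\frac16$, the left side is at least $25$.
2. The proof of its Lemma 4.2 writes $\nabla F(x_t)$ in terms of $v_t^*$, which solves the clipped linear system at $(x_t,y_t)$. The formula requires the solution $z(x_t)$ at $(x_t,y^*(x_t))$.

Our proof also removes most of that argument's machinery. Lemma 2.7(b) replaces the second-order expansions of $g$ and $G$, so no Lipschitz bound on $\nabla G$ is needed. Tracking $z(x_t)$ with the matrix $H(x_t)$ replaces the auxiliary quadratic problem and its variational inequality. The increments of $y_t$ and $v_t$ never have to be balanced. Lemma 4.2 bounds the exact gradient mapping directly, so one argument covers both $\phi=0$ and $\phi\ne0$.

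**The closest analyses.** Zhou et al. (2026) bound error norms first and square them afterwards, as we do. They assume strong convexity, exact second derivatives and $\phi=0$. Their linear-system target uses the inverse Hessian at the current lower-level iterate, which may not exist under the PL condition. They also control the lower-level increment and unroll a weighted combination of the errors. Our proof needs neither step.

Ying et al. (2026) treat finite differences under strong convexity, using a four-part potential and five coupled conditions on its weights and the step sizes. They also cover stochastic estimators, which we do not.

Tracking inequalities for the inner and adjoint variables are developed by Suonperä & Valkonen (2024) and Dizon & Valkonen (2024). Our condition $q\le\frac12$ is a small-gain condition. J. Li et al. (2024) apply the small-gain theorem to bilevel problems that are strongly convex at both levels.

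**Standard ingredients.** The inequality in Lemma 2.6 is the quadratic growth property of PL functions, with its usual gradient-flow proof (Karimi et al., 2016). Uniqueness through the end-point map of the flow is also known; see Boumal et al. (2026). Lemma 2.7(a) is the standard implicit-differentiation estimate (Ghadimi & Wang, 2018; Huang, 2023), and the target $z(x)$ is used by Dagréou et al. (2022). Lemma 4.2 is a proximal form of a familiar inexact descent inequality; see Z. Li et al. (2021) for the smooth case.

What we add is the use of Lemma 2.7(b) to obtain a linear recursion under the PL condition, the resulting short proof of (13), and the counterexamples.
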